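\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}_{\mathrm{noise}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\ShortHeadings{On the Smallest Possible Noise Error of Ridgeless Regression}{}
\firstpageno{1}

\begin{document}
\title{On the Smallest Possible Noise Error of Ridgeless Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
The test loss of ridgeless linear regression peaks when the number of samples $n$ is close to the number of features $p$. Holzm\"uller proved a lower bound on the noise-induced part of this loss which holds for every non-degenerate feature distribution. It has remained open what the best such bound is, and whether features distributed uniformly on a sphere attain it.

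We settle this problem for all $n\le p+1$, a range which contains the whole interpolating regime. Following Haxholli and Lorenzi, we also study the tail of the loss distribution as a marginal over training sets. For $2\le n\le p-2$ and noise variance $\sigma^2$, the smallest possible error is exactly $\sigma^2\frac{n(p-2)}{p(p-n-1)}$. Up to signs and scale, the uniform distribution on the sphere is the only minimizer. For all $n,p\ge2$, the tail shape of the loss is at least $2/(|n-p|+1)$. In particular, when $|n-p|\le1$, no non-degenerate feature distribution gives a finite mean loss.

For $n\ge p+2$ we do not find the exact minimum, but we show that it equals $(1-o(1))\,\sigma^2\frac{p}{n-p-1}$ as $n\to\infty$, uniformly in $p$.
\end{abstract}

\section{Introduction}

Unregularized least squares is very sensitive to label noise when the number of samples $n$ is close to the number of features $p$. This sensitivity produces the peak of the double descent curve \citep{belkin,hastie}. Since the features are chosen by the user, one may ask how far a good feature map can lower the peak.

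The best general answer so far is due to \citet{mourtada} for $n\ge p$ and to \citet{holz} for $n\le p$. If the noise variance is at least $\sigma^2$ and the feature matrix almost surely has full rank, then the mean squared test error caused by the noise satisfies
\begin{equation}\label{old}
\En\ge\sigma^2\,\frac{\min\{n,p\}}{|n-p|+1}.
\end{equation}
\citet[Section 6]{holz} formulates the best possible bound as an infimum over feature distributions. He evaluates the uniform distribution on the sphere for $n\le p$, and reports that numerically optimized feature maps did not do better. This suggests that the sphere is optimal. Near the peak, however, the sphere is far from (\ref{old}). Its error is almost three times larger when $n=p-2$ is large, and it is infinite when $n=p$.

An infinite mean is a property of the tail of the loss distribution. \citet{hl} study such tails by writing the loss distribution as a marginal over training sets. They observe that pooling the conditional distributions can hide a heavy tail, and they prove, under regularity conditions, that the heaviest conditional tail determines the tail of the marginal. Their aim is to estimate the tail of a given model from data.

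In this paper we prove bounds which hold for all feature distributions at once. First, we condition on all but a few training points. Each resulting conditional distribution has a heavy tail, which the marginal inherits, as in their result. This gives the lightest possible tail of the loss, and shows that $\En=\infty$ when $|n-p|\le1$. Second, we condition on a subspace of codimension two near which the training points lie. The mean loss becomes a mixture over these subspaces, and we prove a sharp inequality for each component. This gives the exact minimum of $\En$, and all its minimizers, for $n\le p-2$. Finally, a duality transfers the second argument to $n\ge p+2$, where it gives the minimum up to a factor tending to one.

The paper is organized as follows. Section 2 reviews earlier bounds and the facts about tails that we need. Section 3 states the problem and reduces it to a geometric one. Section 4 develops the theory and ends with its consequences for least squares. Section 5 compares the old and new bounds. The longer proofs are in Appendix A, and Appendix B shows why the assumptions are needed.

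\section{Related Work and Background}

We first describe what is known about ridgeless regression and about the geometric quantities that govern it. We then recall how the tail of a marginal relates to those of its conditionals.

\subsection{Lower Bounds for Ridgeless Regression}

For standard Gaussian features and noise variance $\sigma^2$, the Wishart distribution gives $\En=\sigma^2\min\{n,p\}/(|n-p|-1)$ when $|n-p|\ge2$. Hence (\ref{old}) is asymptotically sharp when $|n-p|\to\infty$. \citet{muthu} showed that the error of every interpolating rule is bounded below by that of the minimum-norm interpolator in whitened coordinates.

Two results on tails are close to ours. \citet[Proposition 4]{mourtada} proved that for every isotropic design with $p\ge2$, the smallest eigenvalue of the sample covariance is at most $u\in(0,1)$ with probability at least $(cu)^{n/2}$. This implies an infinite mean only for $n\le2$. \citet[Theorem 1]{zhulu} found the tail exponent $(|n-p|+1)/2$ for matrices with i.i.d.\ entries whose density is bounded, and bounded below near zero. We prove the lower bound with this exponent for every non-degenerate design, with no density or independence between coordinates.

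Our geometric problem is an energy minimization with a kernel of several variables. For two points of unit norm, its solution follows from the classical fact that the uniform measure minimizes all even moments of the inner product; see \citet{tan}. Kernels of several variables given by positive powers of volumes are studied by \citet{bilyk}. We know of no earlier treatment of the singular kernel needed here for more than two points.

\subsection{Tails of Marginal Distributions}

In Extreme Value Theory, a distribution has shape parameter $\xi>0$ when its survival function is $u^{-1/\xi}$ times a slowly varying function. An arbitrary feature map need not produce such a regular tail, so we use a one-sided notion.

\begin{definition}\label{def:shape}
A non-negative random variable $T$ has tail shape at least $\xi>0$ if
\[
\liminf_{u\to\infty}u^{1/\xi}\,\Pb(T>u)>0 .
\]
\end{definition}

In this case $\E T^{1/\xi}=\infty$. If $T$ has a shape parameter in the usual sense, that parameter is at least $\xi$ \citep{ekm}.

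\citet{hl} show that a positive maximum of the conditional shape parameters is the shape parameter of the marginal, under assumptions which include continuity and uniformity across the conditionals. We need only the lower half of this cross-tail principle. Their argument for that half applies directly to Definition \ref{def:shape}.

\begin{lemma}[Cross-tail principle]\label{lem:cross}
Suppose that, for values of $V$ in a set of positive probability, the conditional distribution of $T$ given $V$ has tail shape at least $\xi$. Then $T$ has tail shape at least $\xi$.
\end{lemma}
\begin{proof}
Apply Fatou's lemma to $u^{1/\xi}\Pb(T>u)=\E[u^{1/\xi}\Pb(T>u\mid V)]$.
\end{proof}

\section{Setup and Problem Statement}

We begin with an example which shows what the bound (\ref{old}) misses. We then state the problem, and reformulate it in terms of distances to random subspaces.

\subsection{Preamble}

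Let $n=p=2$, and let the features be isotropic and lie on a circle. If the noise variance is $\sigma^2$ and the two training points have angles $\phi_1,\phi_2$, the noise-induced error given these points is $\sigma^2/\sin^2(\phi_1-\phi_2)$. Isotropy gives $\E\sin^2(\phi_1-\phi_2)=1/2$, so Jensen's inequality yields $\En\ge2\sigma^2$. This is the bound (\ref{old}).

Now split the angles modulo $\pi$ into $M$ equal arcs, with probabilities $\pi_1,\dots,\pi_M$. The two points share an arc with probability $\sum_j\pi_j^2\ge1/M$, and the error is then at least $\sigma^2M^2/\pi^2$. Since $M$ is arbitrary, $\En=\infty$ whatever the distribution of the angle. Averaging $\sin^2$ over all training sets had concealed the nearly degenerate ones.

\subsection{Problem Statement}

Let $(z_i,y_i)$, $0\le i\le n$, be independent copies of a pair $(z,y)\in\R^p\times\R$. The pair with index $0$ is the test point. The matrix $Z\in\R^{n\times p}$ has rows $z_1,\dots,z_n$, and $Y=(y_1,\dots,y_n)^\top$. We work under the assumptions of \citet{holz}:
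\begin{itemize}
\item[(A1)] $\E y^2<\infty$, and $\Var(y\mid z)\ge\sigma^2>0$ almost surely;
\item[(A2)] $\Sigma=\E zz^\top$ is finite and invertible;
\item[(A3)] $Z$ has rank $\min\{n,p\}$ almost surely.
\end{itemize}
By (A3), every subspace of dimension less than $\min\{n,p\}$ has probability zero, since otherwise it would contain all the rows with positive probability. Hence any $\min\{n,p\}$ samples are almost surely linearly independent. The distribution of $z$ may be singular. For example, it may be supported on a curve.

The ridgeless estimator is $\hat\beta=Z^+Y$, where $Z^+$ is the pseudoinverse. Its test loss and its noise-induced error are
\[
\ell=(y_0-z_0^\top\hat\beta)^2,\qquad
\En=\E\big(z_0^\top\hat\beta-z_0^\top\E[\hat\beta\mid Z]\big)^2 .
\]
The quantity $\En$ is a lower bound for the expected excess risk, and equals it when $\E[y\mid z]=0$. \emph{The problem is to find the infimum of $\En$ under (A1)--(A3), and the distributions which attain it.}

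Let $w_i=\Sigma^{-1/2}z_i$ be the whitened features, and write
\[
W=Z\Sigma^{-1/2},\qquad T=\|W^+\|_F^2,\qquad q=|n-p|+1 .
\]
As in \citet[Theorem 3]{holz}, we have
\begin{equation}\label{reduce}
\En=\E\sum_{i=1}^n\Var(y_i\mid z_i)\,|\Sigma^{1/2}Z^+e_i|^2
\ \ge\ \sigma^2\,\E\|\Sigma^{1/2}Z^+\|_F^2\ \ge\ \sigma^2\,\E T .
\end{equation}
For $n\ge p$, the last step holds because $\Sigma^{1/2}Z^+=W^+$. For $n\le p$, it holds because $\Sigma^{1/2}Z^+$ is a right inverse of $W$, and $W^+$ is the unique right inverse of least Frobenius norm. Both inequalities are equalities if $\Var(y\mid z)=\sigma^2$ and $\Sigma$ is a multiple of the identity.

If $n=1$ or $p=1$, the sphere attains (\ref{old}). \emph{From now on we assume $n,p\ge2$.}

\subsection{The General Problem}

Write $G(x_1,\dots,x_j)$ for the Gram matrix of $j$ vectors, and $\Delta(x_1,\dots,x_j)$ for its determinant. For linearly independent vectors, the negative second moment identity \citep{taovu} reads
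\begin{equation}\label{nsm}
\tr G(x_1,\dots,x_j)^{-1}=\sum_{i=1}^j\dist\big(x_i,\spn\{x_l:l\ne i\}\big)^{-2}.
\end{equation}
For a probability measure $\mu$ on $\R^p$, and independent $x_0,\dots,x_k$ with law $\mu$, define
\[
\Phi(\mu)=\E\dist\big(x_0,\spn\{x_1,\dots,x_k\}\big)^{-2}.
\]
If $n\le p$, then $T=\tr(WW^\top)^{-1}$. Taking $k=n-1$ and letting $\mu$ be the law of $w_1/\sqrt p$, we get
\begin{equation}\label{TPhi}
\E T=\frac np\,\Phi(\mu).
\end{equation}
We will minimize $\Phi(\mu)$ under the constraint $\E|x_0|^2=1$, without requiring isotropy. For the uniform distribution on the unit sphere, the squared distance has the law $\mathrm{Beta}(\frac{p-k}2,\frac k2)$. For $1\le k\le p-3$, the value of $\Phi$ at this distribution is therefore
\[
L=L_{p,k}=\frac{p-2}{p-k-2}.
\]

\section{Theoretical Results}

We study first the tail of the loss and then its mean, for which the main result is Theorem \ref{thm:geo}. In the last subsection we return to regression and answer the problem in Theorem \ref{thm:main}. Proofs that do not follow their statements are in Appendix A.

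\subsection{The lightest possible tail}

The argument of the preamble works in every dimension once we condition on enough training points. Let $s_{\min}$ denote the smallest of the $\min\{n,p\}$ singular values.

\begin{lemma}\label{lem:small}
Let $X\in\R^{n\times p}$ have i.i.d.\ rows $x_i$ and full rank almost surely. Let $r=\min\{n,p\}-2$, and let $b$ satisfy $\Pb(|x_1|\le b)\ge1/2$. There is $\gamma_q>0$, depending only on $q$, such that for all $0<\epsilon\le1$,
\[
\Pb\big(s_{\min}(X)\le\sqrt n\,b\,\epsilon\ \big|\ x_1,\dots,x_r\big)\ge\gamma_q\,\epsilon^q\quad\text{almost surely.}
\]
\end{lemma}

These conditional tails pass to the marginal, and then to the test loss.

\begin{theorem}\label{thm:tail}
Under (A1)--(A3),
\[
\Pb(T\ge u)\ge\gamma_q\,(2np\,u)^{-q/2}\qquad\text{for all }u\ge1,
\]
and the test loss $\ell$ has tail shape at least $2/q$. The value $2/q$ cannot be increased: for standard Gaussian features and independent centered Gaussian labels, $\Pb(\ell>u)=O(u^{-q/2})$.
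\end{theorem}

\subsection{The smallest possible mean}

Throughout this subsection, $1\le k\le p-3$ and $d=p-2$. Let $U\in\R^{p\times2}$ have independent standard Gaussian entries. Let $P_U$ be the orthogonal projection onto the $d$-dimensional subspace $\ker U^\top$. For $\lambda>0$, define
\[
\kappa_\lambda(x,U)=\frac1\lambda\exp\Big(-\frac{|U^\top x|^2}{2\lambda}\Big),
\qquad t=t(U)=\frac{d}{\sqrt{\det U^\top U}} .
\]

\begin{definition}
The slice $\eta_U$ of $\mu$ is the image under $P_U$ of the finite measure $\kappa_\lambda(x,U)\,\mu(dx)$.
\end{definition}

Up to normalization, $\eta_U$ is the distribution of a sample conditioned to lie within about $\sqrt\lambda$ of $\ker U^\top$. We use codimension two because marginalizing over $U$ then produces an inverse Gram determinant, and an inverse squared distance is a ratio of Gram determinants.

\begin{lemma}\label{lem:gauss}
For all $x_1,\dots,x_j\in\R^p$ and $\lambda_1,\dots,\lambda_j>0$,
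\begin{equation}\label{marg}
\E_U\prod_{i=1}^j\kappa_{\lambda_i}(x_i,U)=\frac1{\det\big(G(x_1,\dots,x_j)+\diag(\lambda_1,\dots,\lambda_j)\big)} .
\end{equation}
Moreover, $\E t=1$ and $c\,\E t^{k+1}=L$, where $c=d(d-1)\cdots(d-k+1)/d^k$.
\end{lemma}

The next lemma exhibits a statistic of the slices whose marginal, as $\lambda\to0$, is the same for every non-degenerate $\mu$. It is a smoothed form of the linear Blaschke--Petkantschin formula \citep{sw}. Relating energies to slices is also classical in geometric measure theory \citep{mattila}. The smoothing allows us to treat singular and discrete measures directly.

\begin{lemma}\label{lem:psi}
For $x_1,\dots,x_k\in\R^p$ with Gram matrix $G$, let
\[
\psi_\lambda(x_1,\dots,x_k)=\E_U\Big[t\,\Delta(P_Ux_1,\dots,P_Ux_k)\prod_{i=1}^k\kappa_\lambda(x_i,U)\Big].
\]
Then $0\le\psi_\lambda\le L$. If $G$ is invertible, then $\psi_\lambda\ge L\big(1-5\sqrt{\lambda\tr G^{-1}}\big)$.
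\end{lemma}

We now give the inequality that will be applied to each slice. It says that a measure whose samples span large volumes must have a large mass or long vectors.

\begin{lemma}\label{lem:slice}
Let $\eta$ be a finite measure with finite fourth moment on a $d$-dimensional Euclidean space. Let $m$ be its total mass, and let
\[
A=\int\Delta(x_1,\dots,x_k)\,d\eta^{\otimes k},\qquad
B=\int|x_1|^2\,\Delta(x_1,\dots,x_k)\,d\eta^{\otimes k}.
\]
Then $mB\ge A\,(A/c)^{1/k}$.
\end{lemma}

Marginalizing this inequality gives a bound for a regularized version of $\Phi$, namely
\[
\Phi_\lambda(\mu)=\E\,\frac{\Delta(x_1,\dots,x_k)}{\det\big(G(x_0,\dots,x_k)+\lambda I\big)} .
\]

\begin{proposition}\label{prop:reg}
For every probability measure $\mu$ on $\R^p$ with $\E|x_0|^2=1$, and every $\lambda>0$,
\[
\Phi_\lambda(\mu)\ge L-3\,\E\big[L-\psi_\lambda(x_1,\dots,x_k)\big].
\]
\end{proposition}

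Letting $\lambda\to0$ solves the general problem. Below, $\pm x$ denotes $x$ multiplied by an independent fair sign.

\begin{theorem}\label{thm:geo}
Let $1\le k\le p-3$. Let $x_0,\dots,x_k$ be i.i.d.\ in $\R^p$ and almost surely linearly independent, with $\E|x_0|^2=1$. Then
\[
\E\dist\big(x_0,\spn\{x_1,\dots,x_k\}\big)^{-2}\ge\frac{p-2}{p-k-2}.
\]
Equality holds if and only if $\pm x_0$ is uniformly distributed on the unit sphere.
\end{theorem}

Keeping $\lambda$ positive gives a version for sampling without replacement, which we need for $n\ge p+2$.

\begin{proposition}\label{prop:finite}
Let $1\le k\le Q-3$ and $N\ge k+1$. Let $v_1,\dots,v_N\in\R^Q$ satisfy $\frac1N\sum_i|v_i|^2=1$, and suppose that any $k+1$ of them are linearly independent. Let $\bar\Phi$ be the average of $\dist(v_{i_0},\spn\{v_{i_1},\dots,v_{i_k}\})^{-2}$ over all tuples of distinct indices. Then
\[
\bar\Phi\ge L_{Q,k}\big(1-13\,(k^2/N)^{1/3}\big).
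\]
\end{proposition}

\subsection{Consequences for least squares}

We can now answer the problem for all $n\le p+1$.

\begin{theorem}\label{thm:main}
Let $n,p\ge2$, and assume (A1)--(A3).
\begin{enumerate}
\item If $|n-p|\le1$, then $\En=\infty$.
\item If $n\le p-2$, then
\[
\En\ge\sigma^2\,\frac{n\,(p-2)}{p\,(p-n-1)} .
\]
Equality holds if and only if $\Var(y\mid z)=\sigma^2$ almost surely and $\pm z$ is uniformly distributed on a sphere centered at the origin.
\end{enumerate}
\end{theorem}
\begin{proof}
If $q\le2$, Theorem \ref{thm:tail} gives $\E T=\infty$, and the first statement follows from (\ref{reduce}). The inequality in the second statement, and the sufficiency of the conditions for equality, follow from (\ref{reduce}), (\ref{TPhi}) and Theorem \ref{thm:geo}.

Suppose that equality holds. The columns of $Z^+$ are non-zero, so (\ref{reduce}) forces $\Var(y\mid z)=\sigma^2$. It also forces $\Sigma^{1/2}Z^+=W^+$ almost surely. By Theorem \ref{thm:geo}, $\pm w_1$ is uniform on a sphere, so $H=\spn\{w_1,\dots,w_n\}$ is a uniformly random subspace. The ranges of $\Sigma^{1/2}Z^+$ and $W^+$ are $\Sigma H$ and $H$. Thus $\Sigma$ preserves almost every $n$-dimensional subspace, and by continuity all of them. Every line is an intersection of such subspaces, so $\Sigma$ is a multiple of the identity.
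\end{proof}

The reduction of \citet{muthu} shows that no other interpolating rule does better.

\begin{corollary}
Let $2\le n\le p$ and assume (A1)--(A3). Let $\tilde\beta$ be any estimator with $Z\tilde\beta=Y$, possibly randomized or dependent on the data distribution. Its expected excess risk over the best linear predictor $\beta^*$ is infinite if $n\ge p-1$, and is at least $\sigma^2\frac{n(p-2)}{p(p-n-1)}$ otherwise.
\end{corollary}
\begin{proof}
The excess risk is $|v|^2$, where $v=\Sigma^{1/2}(\tilde\beta-\beta^*)$. With $\varepsilon=Y-Z\beta^*$ we have $Wv=\varepsilon$, so $|v|^2\ge\varepsilon^\top(WW^\top)^{-1}\varepsilon$. Since $\E[\varepsilon\varepsilon^\top\mid Z]\succeq\sigma^2I$, we get $\E|v|^2\ge\sigma^2\E T$. The bounds on $\E T$ are those of the previous proof.
\end{proof}

In the remaining range, we determine the minimum only asymptotically.

\begin{theorem}\label{thm:under}
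Let $n\ge p+2$, and assume (A1)--(A3). Then
\[
\En\ge\sigma^2\,\E T\ge\big(1-30\,n^{-1/5}\big)\,\frac{\sigma^2p}{n-p-1}.
\]
If $z$ is uniform on a centered sphere and $\Var(y\mid z)=\sigma^2$, then $\En\le\sigma^2p/(n-p-1)$.
\end{theorem}

For $n\ge p$ and a design satisfying (A2) and (A3), \citet[Theorem 1]{mourtada} shows that $\sigma^2\E T$ is the minimax excess risk, over all estimators, in the linear model with independent $N(0,\sigma^2)$ noise and unrestricted coefficients. Theorem \ref{thm:under} therefore also bounds this minimax risk. Theorem \ref{thm:tail} shows that, for $p\ge2$, no such design makes it finite with fewer than $p+2$ samples.

\section{Comparison of the Bounds}

Table \ref{tab} evaluates the closed-form expressions for $p=30$ and $\sigma^2=1$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
$n$ & 10 & 20 & 25 & 28 & 29 & 30 & 31\\ \hline
Earlier lower bound (\ref{old}) & 0.48 & 1.82 & 4.17 & 9.33 & 14.5 & 30 & 15\\
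Exact minimum (Theorem \ref{thm:main}) & 0.49 & 2.07 & 5.83 & 26.13 & $\infty$ & $\infty$ & $\infty$\\
Standard Gaussian features & 0.53 & 2.22 & 6.25 & 28 & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\caption{The noise-induced error for $p=30$ features.}\label{tab}
\end{table}

For $n\le p-2$, the best feature distribution improves on the Gaussian one by exactly the factor $1-2/p$. For fixed $q\ge3$ and $n\to\infty$, on either side of the peak, the ratio of the true infimum to (\ref{old}) tends to $q/(q-2)$. The constant in Theorem \ref{thm:under} is large, so for $n\ge p+2$ the bound (\ref{old}) remains the better one at moderate sample sizes.

The lower bounds also apply to a random feature map that is independent of the data, provided that (A1)--(A3) hold for almost every value of its parameters. For the mean, we average over the parameters. For the tail, we apply Lemma \ref{lem:cross}.

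\section{Conclusion}

We have found the smallest noise-induced error of ridgeless regression for all $n\le p+1$, together with its minimizers, and the lightest tail that its test loss can have for all $n,p\ge2$. Both results come from treating conditional distributions of the training set one at a time before marginalizing. They show that, among non-degenerate feature maps, none can make the mean loss finite at the double descent peak.

For $n\ge p+2$, we have shown that the sphere is optimal up to a factor tending to one. Whether it is exactly optimal in that range remains open.

\appendix
\section*{Appendix A: Proofs}

We use the following standard facts \citep[Chapter 3]{muirhead}. Let $\mathcal W_j(\nu)$ be the law of $\Gamma^\top\Gamma$, where $\Gamma$ is a standard Gaussian $\nu\times j$ matrix and $\nu\ge j$. If $R\sim\mathcal W_j(\nu)$ and $v$ is a unit vector, then $1/(v^\top R^{-1}v)\sim\chi^2_{\nu-j+1}$. For $j=2$, the density of $R$ is proportional to $(\det R)^{(\nu-3)/2}e^{-\tr R/2}$, and $\det R$ is distributed as a product of independent $\chi^2_\nu$ and $\chi^2_{\nu-1}$ variables. The duplication formula for the Gamma function then gives
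\begin{equation}\label{wish}
\E(\det R)^{-i/2}=\frac1{(\nu-2)(\nu-3)\cdots(\nu-1-i)},\qquad i=1,\dots,\nu-2 .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:small}}

Fix $x_1,\dots,x_r$, and let $H$ be their span. Almost surely $\dim H=r$, and a new sample has a non-zero projection on $H^\perp$. Partition the unit sphere of $H^\perp$ into $M$ measurable cells of diameter at most $\epsilon$. Say that a sample has type $j$ if its norm is at most $b$ and the direction of its projection lies in cell $j$. The probabilities $\pi_j$ of the types satisfy $\sum_j\pi_j\ge1/2$.

Suppose that $n\le p$. Then $\dim H^\perp=q+1$, so we can take $M\le C_q\epsilon^{-q}$. The two remaining rows have the same type with probability $\sum_j\pi_j^2\ge1/(4M)$. On this event,
\[
s_{\min}(X)\le\dist\big(x_n,\spn\{x_1,\dots,x_{n-1}\}\big)\le b\epsilon .
\]

Suppose that $n>p$. Then $H^\perp$ is a plane, so we can take $M\le8/\epsilon$. There are $q+1\le n$ remaining rows. By convexity, they all have the same type with probability
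\[
\sum_j\pi_j^{q+1}\ge2^{-(q+1)}M^{-q}.
\]
On this event, let $v\in H^\perp$ be a unit vector orthogonal to a point of their common cell. Then $\langle x_i,v\rangle=0$ for $i\le r$, and $|\langle x_i,v\rangle|\le b\epsilon$ for $i>r$. Hence $s_{\min}(X)\le|Xv|\le\sqrt n\,b\epsilon$.

\subsection*{Proof of Theorem \ref{thm:tail}}

Since $\E|w_1|^2=p$, Lemma \ref{lem:small} applies to $W$ with $b=\sqrt{2p}$. Take $\epsilon=(2npu)^{-1/2}$, average over the conditioning, and use $T\ge s_{\min}(W)^{-2}$. This proves the first statement.

For the test loss, we claim that there are $\delta>0$ and a set $F\subset\R^p$ with $\Pb(z\in F)>0$ such that
\begin{align}
\Pb(|\langle v,z\rangle|>\delta)&\ge\delta\quad\text{for every unit vector }v,\label{sb1}\\
\Pb(|y-a|>\delta\mid z)&\ge\delta\quad\text{for every }a\in\R\text{ and }z\in F.\label{sb2}
\end{align}
By (A2), the function $v\mapsto\E\min\{1,|\langle v,z\rangle|\}$ is continuous and positive on the unit sphere. It is therefore at least $2\delta$ for all small $\delta$, which gives (\ref{sb1}). Next, let $y'$ be a conditionally independent copy of $y$ given $z$. By (A1), $\Pb(y\ne y'\mid z)>0$ almost surely. So for all small $\delta$, the set
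\[
F=\{z:\Pb(|y-y'|>2\delta\mid z)\ge2\delta\}
\]
has positive probability. The triangle inequality gives (\ref{sb2}).

Condition on the event $\mathcal A=\{z_1,\dots,z_n\in F\}$. The rows of $Z$ remain i.i.d., and $Z$ still has full rank almost surely. The prediction is $\langle g,Y\rangle$, where $g=(Z^+)^\top z_0$. If $v$ is a right singular vector of $Z$ for $s_{\min}(Z)$, then $|g|\ge|\langle v,z_0\rangle|/s_{\min}(Z)$. Let $g_i$ be a coordinate of largest absolute value. By (\ref{sb1}), given $Z$, we have $|g_i|>\delta/(\sqrt n\,s_{\min}(Z))$ with probability at least $\delta$.

Now also fix $z_0$, $y_0$ and all training labels except $y_i$. By (\ref{sb2}), we have $|y_0-\langle g,Y\rangle|>\delta|g_i|$ with probability at least $\delta$. Combining these two steps with Lemma \ref{lem:small}, we obtain, for some finite $b$ and all $0<\epsilon\le1$,
\[
\Pb\Big(\ell>\frac{\delta^4}{n^2b^2\epsilon^2}\ \Big|\ \mathcal A\Big)\ge\delta^2\gamma_q\,\epsilon^q .
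\]
Thus the conditional loss distribution has tail shape at least $2/q$. By Lemma \ref{lem:cross}, so does the marginal.

Finally, let $z\sim N(0,I)$ and $y\sim N(0,\sigma^2)$ be independent, and let $j=\min\{n,p\}$. Then $|\hat\beta|^2$ has the law of $\sigma^2\zeta^\top R^{-1}\zeta$, with $\zeta\sim N(0,I_j)$ independent of $R\sim\mathcal W_j(\max\{n,p\})$. Hence $\ell$ has the law of $\sigma^2\chi_1^2(1+\chi_j^2/\chi_q^2)$, with three independent chi-square variables. Since $\Pb(\chi^2_q\le a)\le Ca^{q/2}$ for all $a>0$, and chi-square variables have all positive moments, $\Pb(\ell>u)=O(u^{-q/2})$.

\subsection*{Proof of Lemma \ref{lem:gauss}}

Let $X$ have rows $x_i$, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_j)$. The Gaussian integral over each of the two columns of $U$ equals $\det(I+X^\top\Lambda^{-1}X)^{-1/2}$. The left side of (\ref{marg}) is therefore
\[
\frac1{\det\Lambda\,\det(I+X^\top\Lambda^{-1}X)}=\frac1{\det(\Lambda+XX^\top)} .
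\]
Equation (\ref{wish}) with $\nu=p$ gives $\E t=1$ and $\E t^{k+1}=d^{k+1}/\big(d(d-1)\cdots(d-k)\big)$. Hence $c\,\E t^{k+1}=d/(d-k)=L$.

\subsection*{Proof of Lemma \ref{lem:psi}}

If $G$ is singular, then $\psi_\lambda=0$. Otherwise, let $H=\spn\{x_1,\dots,x_k\}$, $\nu=p-k\ge3$ and $s=\lambda\tr G^{-1}$.

By (\ref{marg}), $\det(G+\lambda I)\prod_i\kappa_\lambda(x_i,U)$ is a probability density with respect to the law of $U$. Under the new law, the columns of $U$ are independent centered Gaussians with covariance $(I+\lambda^{-1}\sum_ix_ix_i^\top)^{-1}$. This covariance is the identity on $H^\perp$. On $H$, its trace is $\lambda\tr(G+\lambda I)^{-1}\le s$. Splitting the columns along $H^\perp$ and $H$, we can write
\[
U^\top U=R+V,
\]
where $R$ and $V$ are independent and positive semidefinite, $R\sim\mathcal W_2(\nu)$, and $\E V\preceq sI_2$.

Consider the Gram determinant of $x_1,\dots,x_k$ together with the two columns of $U$. Computing it in the two possible orders gives
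\[
\det G\,\det R=\det(U^\top U)\,\Delta(P_Ux_1,\dots,P_Ux_k).
\]
Therefore
\[
\psi_\lambda=\frac{\det G}{\det(G+\lambda I)}\;d\;\E\big[\det R\,\det(R+V)^{-3/2}\big].
\]
Reweighting $\mathcal W_2(\nu)$ by the density $(\nu-2)(\det R)^{-1/2}$ gives $\mathcal W_2(\nu-1)$. Also, $L=d/(\nu-2)$. So, with $R'\sim\mathcal W_2(\nu-1)$ independent of $V$,
\begin{equation}\label{psi}
\frac{\psi_\lambda}L=\det(I+\lambda G^{-1})^{-1}\cdot\E\det(I+R'^{-1}V)^{-3/2}.
\end{equation}
Both factors lie in $[0,1]$, which proves the upper bound.

For the lower bound, we use $\det(I+C)\le e^{\tr C}$ for matrices $C$ with non-negative eigenvalues. The first factor in (\ref{psi}) is at least $e^{-s}\ge1-\sqrt s$. By Jensen's inequality in $V$, the second is at least $\E\exp(-\frac32s\tr R'^{-1})$. Each diagonal entry of $R'^{-1}$ has the law of $1/\chi^2_{\nu-2}$, which is stochastically at most $1/\chi^2_1$. We have $\E e^{-a/\chi_1^2}=e^{-\sqrt{2a}}$, and $1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$. The second factor is thus at least $1-2\sqrt{3s}$. Since $1+2\sqrt3<5$, the lemma follows.

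\subsection*{Proof of Lemma \ref{lem:slice}}

We may assume $A>0$. Choose orthonormal coordinates $x^{(1)},\dots,x^{(d)}$ in which $\int xx^\top d\eta=\diag(\rho_1,\dots,\rho_d)$. Let $e_k$ be the elementary symmetric polynomial of degree $k$.

By the Cauchy--Binet formula, $\Delta$ is the sum of the squares of all $k\times k$ minors. Expand each square as a sum over pairs of permutations, and integrate over $x_2,\dots,x_k$. A pair contributes only if its permutations agree in positions $2,\dots,k$, and hence everywhere. This gives
\[
\int\Delta(x,x_2,\dots,x_k)\,d\eta^{\otimes(k-1)}=(k-1)!\sum_{i=1}^d(x^{(i)})^2\,\partial_ie_k(\rho).
\]
In particular, $A=k!\,e_k(\rho)$. Define
\[
\tau_i=\frac{\partial_ie_k(\rho)}{k\,e_k(\rho)},\qquad a_i=\rho_i\tau_i .
\]
Then $\sum_ia_i=1$, and $B=A\int|x|^2\sum_i\tau_i(x^{(i)})^2\,d\eta$. Since at least $k$ of the $\rho_i$ are positive, every $\tau_i$ is positive.

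Two applications of the Cauchy--Schwarz inequality, followed by the weighted arithmetic--geometric mean inequality, give
\begin{equation}\label{cs}
\frac{mB}A\ge m\int\Big(\sum_i\sqrt{\tau_i}\,(x^{(i)})^2\Big)^2d\eta
\ge\Big(\sum_i\rho_i\sqrt{\tau_i}\Big)^2
=\Big(\sum_ia_i\tau_i^{-1/2}\Big)^2\ge\prod_i\tau_i^{-a_i}.
\end{equation}

We bound the last product by an argument familiar from the theory of entropic independence \citep{anari}. Draw a $k$-element subset $J$ of $\{1,\dots,d\}$ with probability $\prod_{i\in J}\rho_i/e_k(\rho)$. Then $\Pb(i\in J)=ka_i$, and Jensen's inequality gives
\[
\prod_i\tau_i^{ka_i}=\exp\Big(\E\log\prod_{i\in J}\tau_i\Big)\le\E\prod_{i\in J}\tau_i=\frac{e_k(a)}{e_k(\rho)} .
\]
Since $\sum_ia_i=1$, Maclaurin's inequality \citep{hlp} yields $e_k(a)\le\binom dkd^{-k}=c/k!$. Hence $\prod_i\tau_i^{ka_i}\le c/A$. Substituting this into (\ref{cs}) finishes the proof.

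\subsection*{Proof of Proposition \ref{prop:reg}}

We first note that
\begin{equation}\label{trunc}
\frac{\Delta(x_1,\dots,x_k)}{\det\big(G(x_0,\dots,x_k)+\lambda I\big)}
\le\min\Big\{\frac1\lambda,\ \dist\big(x_0,\spn\{x_1,\dots,x_k\}\big)^{-2}\Big\}.
\end{equation}
Indeed, the denominator is $\det(G(x_1,\dots,x_k)+\lambda I)$ times a Schur complement that is at least $\lambda$. It is also at least $\Delta(x_0,\dots,x_k)$, which is the numerator times the squared distance.

By (\ref{marg}), the fourth moment of $\eta_U$ has expectation at most $\E[|x_0|^4/(|x_0|^2+\lambda)]\le1$. So Lemma \ref{lem:slice} applies to almost every slice. Let $m,A,B$ be its three quantities for $\eta_U$. A projection cannot increase a norm or a Gram determinant. Hence Tonelli's theorem and Lemmas \ref{lem:gauss} and \ref{lem:psi} give
\begin{equation}\label{four}
\E[mA]\le\Phi_\lambda(\mu),\qquad
\E[tA]=\E\psi_\lambda,\qquad
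\E[tB]\le\E\big[|x_1|^2\psi_\lambda\big]\le L,\qquad
c\,\E t^{k+1}=L .
\end{equation}
All these expectations are finite. Define
\[
D_\lambda=mA+tB-\Big(2+\frac1k\Big)tA+\frac ck\,t^{k+1}.
\]
Put $\alpha=(A/c)^{1/k}$ and $h(u)=2u^{k+1/2}-(2+\frac1k)u^k+\frac1k$. Expanding the right side verifies the identity
\begin{equation}\label{deficit}
D_\lambda=\big(\sqrt{mA}-\sqrt{tB}\big)^2+2\sqrt{tA}\,\big(\sqrt{mB}-\sqrt{\alpha A}\big)+c\,t^{k+1}h(\alpha/t).
\end{equation}
The second term is non-negative by Lemma \ref{lem:slice}. The third is non-negative because $h(1)=0$ and $h'(u)=(2k+1)u^{k-1}(\sqrt u-1)$. Taking expectations and using (\ref{four}), we obtain
\begin{equation}\label{ED}
0\le\E D_\lambda\le\Phi_\lambda(\mu)-L+\Big(2+\frac1k\Big)\E[L-\psi_\lambda].
\end{equation}
Since $\psi_\lambda\le L$ and $2+1/k\le3$, the proposition follows.

\subsection*{Proof of Theorem \ref{thm:geo}}

Let $\mu$ be the law of $x_0$. By (\ref{trunc}), $\Phi_\lambda(\mu)\le\Phi(\mu)$. By Lemma \ref{lem:psi} and dominated convergence, $\E\psi_\lambda\to L$ as $\lambda\to0$. Proposition \ref{prop:reg} therefore gives $\Phi(\mu)\ge L$. Signs do not affect the distance, so equality holds when $\pm x_0$ is uniform on the unit sphere.

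Conversely, suppose that $\Phi(\mu)=L$. We keep the notation of the previous proof. All limits are taken as $\lambda\to0$, and we recall that $t\in(0,\infty)$ does not depend on $\lambda$.

\emph{Step 1: $m\to t$ in probability.} By (\ref{ED}), $\E D_\lambda\to0$, so each term in (\ref{deficit}) tends to zero in probability. The third term gives $\alpha\to t$, and hence $A\to ct^k$. The second then gives $mB\to ct^{k+1}$. Thus the product of $\sqrt{mA}$ and $\sqrt{tB}$ tends to $ct^{k+1}$. By the first term, their difference tends to zero. It follows that $mA\to ct^{k+1}$, so $m\to t$.

\emph{Step 2: $m\to t$ in $L^1$.} For $\delta>0$, split $m=\int\kappa_\lambda(x,U)\,\mu(dx)$ into the integral $m'$ over $|x|\ge\delta$ and the integral $m''$ over $|x|<\delta$. We have $\Delta(x_0,x_1)=|x_1|^2\dist(x_0,\R x_1)^2$, so (\ref{marg}) gives
\[
\E(m')^2\le\E\frac{\mathbf 1\{|x_1|\ge\delta\}}{\Delta(x_0,x_1)}\le\frac{\Phi(\mu)}{\delta^2},
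\qquad
\E m''\le\E\big[|x_0|^{-2}\mathbf 1\{|x_0|<\delta\}\big].
\]
Neither bound depends on $\lambda$. The second tends to zero with $\delta$, because $\E|x_0|^{-2}\le\Phi(\mu)<\infty$. Hence the variables $m$ are uniformly integrable over $\lambda>0$, and the convergence holds in $L^1$.

\emph{Step 3: identification of $\mu$.} By (\ref{marg}), $\E(|x_0|^2+\lambda)^{-1}=\E m\to\E t=1$. Thus $\E|x_0|^{-2}=1=\E|x_0|^2$. This gives $\E(|x_0|-|x_0|^{-1})^2=0$, so $|x_0|=1$ almost surely.

Let $v$ be a unit vector and let $\theta>0$. The function $\kappa_\theta(v,\cdot)$ is bounded, so Step 2 and (\ref{marg}) give
\[
\E\big[t\,\kappa_\theta(v,U)\big]=\lim_{\lambda\to0}\E\big[m\,\kappa_\theta(v,U)\big]
=\E\frac1{1+\theta-\langle x_0,v\rangle^2}
=\sum_{j\ge0}\frac{\E\langle x_0,v\rangle^{2j}}{(1+\theta)^{j+1}} .
\]
The left side does not depend on $v$, by rotation invariance. Hence no even moment of $\langle x_0,v\rangle$ depends on $v$. The bounded symmetric variables $\langle\pm x_0,v\rangle$ therefore all have the same law, so the characteristic function of $\pm x_0$ is radial. Since $|x_0|=1$, the vector $\pm x_0$ is uniform on the unit sphere.

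\subsection*{Proof of Proposition \ref{prop:finite}}

Write $L=L_{Q,k}$ and $\delta=(k^2/N)^{1/3}$. We may assume that $\delta\le1$ and $\bar\Phi\le L$. We apply Proposition \ref{prop:reg} in dimension $Q$ to the empirical measure $\mu$ of the $v_i$. Thus $x_j=v_{i_j}$, where the indices $i_0,\dots,i_k$ are independent and uniform.

The integrand of $\Phi_\lambda$ vanishes if $i_1,\dots,i_k$ are not distinct. The event $i_0\in\{i_1,\dots,i_k\}$ has probability at most $k/N$. So (\ref{trunc}) gives
\[
\Phi_\lambda(\mu)\le\bar\Phi+\frac k{N\lambda}.
\]
The indices $i_1,\dots,i_k$ fail to be distinct with probability at most $k^2/(2N)$. Conditionally on their being distinct, the mean of $\tr G^{-1}$ is at most $k\bar\Phi\le kL$. This follows from (\ref{nsm}), because adding a vector to a span can only decrease the distance to it. Lemma \ref{lem:psi} and Jensen's inequality now give
\[
\E[L-\psi_\lambda]\le L\Big(\frac{\delta^3}2+5\sqrt{\lambda kL}\Big).
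\]
Choose $\lambda=\delta^2/(4kL)$, so that $k/(N\lambda)=4\delta L$. Proposition \ref{prop:reg} yields
\[
\bar\Phi\ge L\Big(1-4\delta-\frac32\delta^3-\frac{15}2\delta\Big)\ge L(1-13\delta).
\]

\subsection*{Proof of Theorem \ref{thm:under}}

Here $T=\tr(W^\top W)^{-1}$ and $q-2=n-p-1$. For the lower bound, we may assume $30n^{-1/5}<1$. If $p<n/2$, we use the bound $\E T\ge p/q$ of \citet[Theorem 1 and Corollary 1]{mourtada}. It suffices because
\[
\frac pq=\Big(1-\frac2q\Big)\frac p{q-2}\ge\Big(1-\frac4n\Big)\frac p{q-2}.
\]

Now let $p\ge n/2$. We pass to the space of linear dependencies among the samples, a construction known as the Gale transform. Put
\[
k=\lfloor n^{1/5}\rfloor,\qquad N=n+1+k,\qquad Q=N-p=q+k\ge k+3 .
\]
Draw independent whitened features $w_1,\dots,w_N$. Almost surely, any $p$ of them are linearly independent, and
\[
K=\Big\{a\in\R^N:\sum_ia_iw_i=0\Big\}
\]
has dimension $Q$. Let $u_i$ be the projection of the $i$-th coordinate vector onto $K$. Then $\sum_i|u_i|^2=Q$, and $\langle u_i,a\rangle=a_i$ for every $a\in K$.

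Take distinct indices $i_0,\dots,i_k$, and let $S=\sum_jw_jw_j^\top$, with the sum over the remaining $n$ indices. We have
\begin{align*}
\dist\big(u_{i_0},\spn\{u_{i_1},\dots,u_{i_k}\}\big)^{-2}
&=\min\big\{|a|^2:a\in K,\ a_{i_0}=1,\ a_{i_1}=\dots=a_{i_k}=0\big\}\\
&=1+w_{i_0}^\top S^{-1}w_{i_0}.
\end{align*}
This quantity is finite almost surely, so any $k+1$ of the $u_i$ are linearly independent. Its expectation is $1+\E T$, since $w_{i_0}$ is isotropic and independent of $S$.

Apply Proposition \ref{prop:finite} to $v_i=\sqrt{N/Q}\,u_i$ and take expectations. Using $(k^2/N)^{1/3}\le n^{-1/5}$, $Q\ge n^{1/5}$ and $N\ge n$, we obtain
\[
1+\E T\ge\frac NQ\cdot\frac{Q-2}{q-2}\,\big(1-13n^{-1/5}\big)\ge\frac{n\,(1-15n^{-1/5})}{n-p-1}.
\]
Hence $\E T\ge(p+1-15n^{4/5})/(n-p-1)$. Since $n\le2p$, the lower bound follows.

For the last statement, write standard Gaussian vectors as $r_i\theta_i$, where $\theta_i$ is uniform on the unit sphere and independent of $r_i$, and $\E r_i^2=p$. The map $S\mapsto\tr S^{-1}$ is convex, so Jensen's inequality in the radii gives
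\[
\E\tr\Big(p\sum_{i=1}^n\theta_i\theta_i^\top\Big)^{-1}
\le\E\tr\Big(\sum_{i=1}^nr_i^2\theta_i\theta_i^\top\Big)^{-1}
=p\,\E\frac1{\chi^2_q}=\frac p{n-p-1}.
\]
The left side is $\E T$ for spherical features, and equality holds in (\ref{reduce}).

\section*{Appendix B: Examples outside the assumptions}

In each example below, the labels are independent noise of variance $\sigma^2$.

\textbf{Example 1} (no full rank). Let $z$ be uniform on the $p$ coordinate vectors, and let $N_j$ count the occurrences of the $j$-th one in the training set. Then
\[
\En=\frac{\sigma^2}p\sum_{j=1}^p\E\big[N_j^{-1};N_j>0\big]\le\sigma^2
\]
for every $n$. So (A3) cannot be dropped, as \citet{holz} already observed for (\ref{old}).

\textbf{Example 2} (dependent samples). For $n\le p$, let the rows of $W$ be $\sqrt p$ times the first $n$ rows of a uniformly random orthogonal matrix. Each row is uniform on the sphere, but $T=n/p$. Thus the bounds rely on the independence of the samples.

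\textbf{Example 3} (complex features). For standard complex Gaussian features and $n<p$, each squared distance in (\ref{nsm}) has the Gamma distribution with shape $q$ and scale one. Hence $\E T=n/(p-n)$. This is finite at $n=p-1$, and is below the real minimum whenever $p/2<n\le p-2$. The bound (\ref{old}) holds over both fields, whereas Theorem \ref{thm:main} is specific to real features.

\end{document}
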